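# Absolute Stability and an Exact Minimax Formula for Separable Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower semi-continuous functions on compact subsets of normed linear spaces whose strict local minimizers are global after every continuous linear disturbance. Suppose that a sum of $N$ such functions is minimized subject to $m$ linear equations. We show that the minimax value of the Lagrangian remains equal to the optimal value when only the $m-1$ largest of its $N$ regret terms are kept. The number $m-1$ cannot be lowered in general. Conversely, a function belongs to this class if the formula holds whenever a linear disturbance of it is coupled with zero functions on circles. The same is true for strict $\gamma$-minimizers once the chords of length at most $\gamma$ are filled in. For $\gamma=0$ it follows that the $m$-fold infimal convolution of such a function on $\mathbb R^m$ is convex, and that explicitly given rational piecewise affine problems with such terms can be solved exactly in polynomial time for fixed $m$.

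## 1. Introduction

Convexity serves optimization in two ways. It closes the duality gap, and it guarantees that

$$(M)\qquad \text{all local minimizers are global.}$$

Phu and An [13, 14] call a function $f$ *absolutely stable* with respect to a property if $f+\xi$ has this property for every continuous linear functional $\xi$. They asked for a description of the functions that are absolutely stable with respect to

$$(M_\gamma)\qquad \text{all }\gamma\text{-minimizers are global}$$

(see Sec. 2 for the definitions). For lower semi-continuous functions on a compact interval, they showed that these are the convex functions if $\gamma=0$ and the outer $\gamma$-convex functions if $\gamma>0$.

This answer fails in the plane. The strictly concave function $1-|x|^2$ on the unit disc is absolutely stable with respect to $(M)$. Indeed, the local minimizers of its linear disturbances lie on the unit circle, where the disturbed function is linear.

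The purpose of this paper is to find what replaces convexity in higher dimensions. Consider the problem

$$v:=\min\Big\{\sum_{i=1}^N f_i(x_i):\ x_i\in D_i,\ \sum_{i=1}^N A_ix_i=b\Big\}.\tag{1.1}$$

Here $f_i$ is lower semi-continuous on a compact subset $D_i$ of a normed linear space $X_i$, the map $A_i:X_i\to\mathbb R^m$ is linear and continuous, and $\min\emptyset=+\infty$. For a price $\eta\in\mathbb R^m$, put

$$\varphi_i(\eta):=\min_{x\in D_i}\big(f_i(x)-\langle\eta,A_ix\rangle\big),\qquad q(\eta):=\langle\eta,b\rangle+\sum_i\varphi_i(\eta),$$

$$\rho_i(x,\eta):=f_i(x)-\langle\eta,A_ix\rangle-\varphi_i(\eta)\ \ge 0 .$$

Thus $q$ is the dual function, and $\rho_i(x,\eta)$ is the *regret* of choosing $x$ at the price $\eta$. For any $x\in\prod_i D_i$, feasible or not, let

$$L_r(x,\eta):=q(\eta)+\max_{|I|\le r}\sum_{i\in I}\rho_i(x_i,\eta).$$

The function $L_N$ is the usual Lagrangian, and its minimax value is $v$. The function $L_0=q$ gives only the dual bound. We prove that, if all $f_i$ are absolutely stable with respect to $(M)$, then

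$$v=\min_{x}\ \sup_{\eta}\ L_{m-1}(x,\eta)\tag{1.2}$$

(Theorem 4.1). There is no restriction on $N$ or on the dimensions of the $X_i$, and the terms need not resemble each other. For $m=N=1$ and $A_1$ the identity of $\mathbb R$, formula (1.2) says that $f_1$ is convex, which is the theorem of [13].

The proof needs absolute stability only with respect to the case $\gamma=0$ of the weaker property

$$(S_\gamma)\qquad \text{all strict }\gamma\text{-minimizers are global.}$$

In this form the result has a converse. Absolute stability with respect to $(S_\gamma)$ is characterized by the validity of (1.2) for the function obtained by filling in the chords of length at most $\gamma$ (Theorem 4.2). On an interval, $(S_\gamma)$ and $(M_\gamma)$ give the same absolutely stable functions. In the plane they do not (Sec. 5).

Earlier work on (1.1) rests mostly on the Shapley–Folkman lemma [16]. Aubin and Ekeland [1] bounded the duality gap by the nonconvexity of a few terms. Their estimate was sharpened in [3, 17] and made constructive in [8], and asymptotically vanishing gaps are studied in [6]. These results estimate $v-\sup q$, whereas (1.2) determines $v$ even when the gap is positive.

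The closest exact result is due to Dobbins [7], with a shorter proof in [4]. It implies that every point of an $m$-dimensional polytope is the barycenter of $m$ points on its edges. We recover this as a special case of Proposition 4.5, without equivariant topology. See also [9] for exact averages on path-connected spaces and [10] for convexification by finitely many Minkowski additions.

Our main tool is Theorem 3.3. It borrows the staggered grids used by Kolmogorov and Ostrand [11] for superpositions, and the consistent marginals of the Sherali–Adams hierarchy [15]. We combine them with a signed count of Brouwer degrees.

## 2. $\gamma$-Stable Functions

In what follows, each function $f$ or $f_i$ is real-valued and lower semi-continuous on a non-empty compact subset $D$ or $D_i$ of a normed linear space. The domain need not be convex. We write $|\cdot|$ for the Euclidean norm and fix $\gamma\ge0$.

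As in [14], $x^*\in D$ is a *$\gamma$-minimizer* of $f:D\subset X\to\mathbb R$ if, for some $\varepsilon>0$, we have $f(x^*)\le f(x)$ whenever $x\in D$ and $\|x-x^*\|<\gamma+\varepsilon$. It is *strict* if $\varepsilon$ can be chosen so that equality holds only for $x=x^*$.

**Definition 2.1.** *The function $f$ is $\gamma$-stable if $f+\xi$ possesses $(S_\gamma)$ for every $\xi\in X^*$.*

Absolute stability with respect to $(M_\gamma)$ clearly implies $\gamma$-stability.

**Definition 2.2.** *Let $D^\gamma$ be the union of the segments $[x_0,x_1]$ with $x_0,x_1\in D$ and $\|x_0-x_1\|\le\gamma$. The $\gamma$-chord hull of $f$ is the function on $D^\gamma$ given by*

$$f^\gamma(x):=\min\big\{(1-\lambda)f(x_0)+\lambda f(x_1)\big\},\tag{2.1}$$

*where the minimum is taken over all such $x_0,x_1$ and all $\lambda\in[0,1]$ with $x=(1-\lambda)x_0+\lambda x_1$.*

The triples $(x_0,x_1,\lambda)$ form a compact set on which the expression in braces is lower semi-continuous. Hence the minimum is attained, $D^\gamma$ is compact, and $f^\gamma$ is lower semi-continuous. Moreover, $f^0=f$, $f^\gamma\le f$ on $D$, $\min f^\gamma=\min f$, and $(f+\xi)^\gamma=f^\gamma+\xi$.

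**Proposition 2.1.** *The following are equivalent.*

(a) *$f$ is $\gamma$-stable.*

(b) *For every $\xi\in X^*$, no lower level set of $f+\xi$ is the union of two non-empty sets at distance greater than $\gamma$.*

(c) *For every $\xi\in X^*$, all lower level sets of $f^\gamma+\xi$ are connected.*

*In particular, $f$ is $\gamma$-stable if and only if $f^\gamma$ is $0$-stable.*

*Proof.* In each implication we absorb the functional under consideration into $f$.

(a)⇒(b). Suppose that $\{f\le\alpha\}$ splits in the forbidden way. The compact sets $\{f\le\beta\}$ decrease to it as $\beta\downarrow\alpha$. So, for some $\beta>\alpha$, we have $\{f\le\beta\}=C_1\cup C_2$, where $C_1,C_2$ are compact, lie at distance greater than $\gamma$, and both meet $\{f\le\alpha\}$.

Choose a sequence $(\xi_n)$ in the unit ball of $X^*$ that separates the points of $D$. For $C\in\{C_1,C_2,D\}$, the function
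$$a\mapsto\min_C\Big(f+\sum_n a_n\xi_n\Big)$$
is concave and Lipschitz on $\ell_1$. By Mazur's theorem [12, Theorem 1.20], it is Gâteaux differentiable on a dense $G_\delta$ set. Each minimizer $x$ yields the supergradient $(\xi_n(x))_n$, so the minimizer is unique for $a$ in this set.

Hence there is $\xi\in X^*$ with $\max_D|\xi|<(\beta-\alpha)/2$ such that $f+\xi$ has exactly one minimizer on each of $C_1$, $C_2$ and $D$. Its minima on $C_1$ and $C_2$ are below $(\alpha+\beta)/2$, and its values outside $C_1\cup C_2$ are above this number. So it has two strict $\gamma$-minimizers, of which at most one is global. This contradicts (a).

(b)⇒(c). Suppose that $\{f^\gamma\le\alpha\}$ is the union of disjoint non-empty compact sets $C_1,C_2$. Starting at any of its points, move along a minimizing chord in (2.1) to an end with the smaller value of $f$. This path stays in the level set and ends in $\{f\le\alpha\}$. Therefore both sets $C_j\cap\{f\le\alpha\}$ are non-empty. By (b) and compactness, they contain points at distance at most $\gamma$ from each other. The segment between these points lies in $\{f^\gamma\le\alpha\}$ and joins $C_1$ to $C_2$, a contradiction.

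(c)⇒(a). Let $x^*$ be a strict $\gamma$-minimizer, with $\varepsilon$ as in the definition. Assume that $f^\gamma(x)\le f(x^*)$ and $\|x-x^*\|<\varepsilon$. Both ends of a minimizing chord for $x$ are at distance less than $\gamma+\varepsilon$ from $x^*$. Each end with positive weight must therefore be $x^*$, so $x=x^*$. Thus $x^*$ is isolated in the connected set $\{f^\gamma\le f(x^*)\}$. It is then the only point of this set, and so it is a global minimizer. ■

For $\gamma>0$ and $D$ an interval, (b) means that $f$ is outer $\gamma$-convex [14, Propositions 2.5 and 3.2]. Then $f$ is also absolutely stable with respect to $(M_\gamma)$ [14, Proposition 4.2]. For $f=0$ and $\gamma=0$, condition (c) is Banchoff's two-piece property of $D$ [2].

Besides convex functions, the following are $0$-stable by (c):

- $g(|x|^2)$ on a Euclidean ball centered at $0$ of dimension at least two, with $g$ continuous and convex;
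- the zero function on a circle, or on the union of the edges of a polytope;
- the zero function on the set of matrices $\{zz^T:|z|=1\}$.

## 3. Pseudo-Solutions

It is convenient to view each term of (1.1) in $\mathbb R^{m+1}$. Put

$$E_i:=\{(A_ix,s):x\in D_i,\ s\ge f_i(x)\},\qquad K_i:=\operatorname{cl}\operatorname{conv}E_i .$$

The set $E_i$ is closed. For $e=(y,s)\in K_i$, let
$$\rho_i(e,\eta):=s-\langle\eta,y\rangle-\varphi_i(\eta).$$
This is non-negative and affine in $e$. It agrees with the regret of $x\in D_i$ when $e=(A_ix,f_i(x))$. Fix $R>0$ such that $|y|\le R$ on all $K_i$. Then $\rho_i(e,\cdot)$ is Lipschitz with constant $2R$.

For $e_i=(y_i,s_i)\in K_i$, we have the identity

$$q(\eta)+\sum_i\rho_i(e_i,\eta)=\sum_i s_i-\Big\langle\eta,\sum_i y_i-b\Big\rangle.\tag{3.1}$$

Consequently,

$$\sum_i y_i=b,\quad \sum_i s_i\le\alpha\quad\Longrightarrow\quad q+\sum_{i\in I}\rho_i(e_i,\cdot)\le\alpha\ \text{ for every } I.\tag{3.2}$$

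A *piece* of the $i$-th term is a non-empty compact convex set $B\subset E_i$, for example a single point. Its regret is $\rho_i(B,\eta):=\min_{e\in B}\rho_i(e,\eta)$, which is again $2R$-Lipschitz in $\eta$.

**Definition 3.1.** *A pseudo-solution of order $r$ and value $\alpha\in\mathbb R$ is a family $(\mu_I)$, indexed by the sets $I\subset\{1,\dots,N\}$ with $|I|\le r$ (including $I=\emptyset$), such that*

(i) *$\mu_I$ is a finitely supported real measure of total mass $1$ on the tuples $(B_i)_{i\in I}$ of pieces;*

(ii) *$\mu_J$ is the marginal of $\mu_I$ whenever $J\subset I$;*

(iii) *every tuple in the support of $\mu_I$ satisfies $q+\sum_{i\in I}\rho_i(B_i,\cdot)\le\alpha$ on $\mathbb R^m$.*

Negative masses are allowed. Condition (iii) says that the dual bound is still at most $\alpha$ after the terms in $I$ have been confined to the pieces $B_i$.

An *option* for a term is either one of its pieces or the symbol $*$, which stands for an unconfined term. We put $\rho_i(*,\eta):=0$.

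**Proposition 3.1.** *Let $(\mu_I)$ be a pseudo-solution of order $r$ and value $\alpha$. There is a finitely supported real measure $w$ on the $N$-tuples $\sigma$ of options whose marginal on $I$ is $\mu_I$ whenever $|I|\le r$, and such that*

$$q+\sum_{i=1}^N\rho_i(\sigma_i,\cdot)\le\alpha\quad\text{for all }\sigma\in\operatorname{supp}w.\tag{3.3}$$

*Proof.* Let $\tilde\mu_J$ be obtained from $\mu_J$ by putting $*$ in all positions outside $J$, and set

$$w:=\sum_{|I|\le r}\ \sum_{J\subset I}(-1)^{|I\setminus J|}\tilde\mu_J .$$

Then (3.3) follows from (iii).

Fix $I_0$ with $|I_0|\le r$. By (ii), the marginal of $\tilde\mu_J$ on $I_0$ depends only on $J\cap I_0$. If $I$ contains an index $i\notin I_0$, the contributions of $J$ and $J\cup\{i\}$ to the marginal cancel for each $J\subset I\setminus\{i\}$. In the remaining sum over $I\subset I_0$, the coefficient of $\tilde\mu_J$ is $\sum_{J\subset I\subset I_0}(-1)^{|I\setminus J|}$. This is $1$ for $J=I_0$ and $0$ otherwise. ■

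Next, we attach to each option a continuous response to prices. Stability is used only here.

**Proposition 3.2.** *Let $f_i$ be $0$-stable and let $\varepsilon,\delta>0$. For every option $\omega$ there is a locally Lipschitz map $G_{i,\omega}:\mathbb R^m\to K_i$ such that*

(a) *at each point of the lattice $\delta\mathbb Z^m$, the value of $G_{i,\omega}$ lies in $E_i$ and does not depend on $\omega$;*

(b) *$\rho_i(G_{i,\omega}(\eta),\eta)\le\rho_i(\omega,\eta)+4R\sqrt m\,\delta$ for all $\eta$;*

(c) *$\operatorname{dist}(G_{i,\omega}(\eta),E_i)\le\varepsilon$ if $\omega$ is a piece or $\eta$ lies on an edge of the lattice.*

*Proof.* We omit the index $i$. The set $\{e\in E:\rho(e,\eta)\le\beta\}$ is a union of vertical segments. Their upper ends form a continuous image of a lower level set of $f-\langle\eta,A\,\cdot\rangle$. So the set is connected by Proposition 2.1. Any two of its points can therefore be joined by a polygonal path whose vertices lie in it and whose steps have length at most $\varepsilon$. Such a path lies in $K$, stays within $\varepsilon$ of $E$, and has regret at most $\beta$ at $\eta$. All paths below are of this kind and have constant speed.

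For each $z\in\delta\mathbb Z^m$, choose $t(z)\in E$ with $\rho(t(z),z)=0$.

*The option $*$.* If $[z,z']$ is a lattice edge, then $t(z)$ and $t(z')$ have regret at most $2R\delta$ at $z$. Define $G_*$ on this edge as a path from $t(z)$ to $t(z')$ with the same bound on the regret at $z$.

Extend $G_*$ to the higher-dimensional faces of the lattice cubes by induction on dimension. Give the center of a face the value at one of its vertices, and interpolate linearly along the segments from the center to the boundary. The resulting map is Lipschitz on each cube and sends it into the convex hull of the images of its edges. Since $\rho$ is affine in $e$, we obtain $\rho(G_*(\eta),\eta)\le2R\delta+2R\sqrt m\,\delta$.

*A piece $B$.* For each lattice point $z$, let $c(z)$ minimize $\rho(\cdot,z)$ on $B$. Let $p_z:[0,1]\to K$ be a path from $t(z)$ to $c(z)$ with regret at most $\rho(B,z)$ at $z$. Take a Lipschitz partition of unity $(\psi_z)$ such that $\psi_z(\eta)=1$ for $|\eta-z|\le\delta/4$ and $\psi_z(\eta)=0$ for $|\eta-z|\ge\sqrt m\,\delta$. Put

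$$G_B(\eta):=\begin{cases}p_z(4|\eta-z|/\delta)&\text{if }|\eta-z|\le\delta/4\text{ for some }z\in\delta\mathbb Z^m,\\ \sum_z\psi_z(\eta)\,c(z)&\text{otherwise.}\end{cases}$$

The two formulas agree where $|\eta-z|=\delta/4$. The second takes its values in $B\subset E$. This gives (a) and (c).

Finally, $G_B(\eta)$ is a convex combination of points $e$, each of which satisfies $\rho(e,z)\le\rho(B,z)$ for some $z$ within $\sqrt m\,\delta$ of $\eta$. Both sides of this inequality are $2R$-Lipschitz in $z$, which gives (b). ■

The Shapley–Folkman lemma leaves up to $m$ terms in their convex hulls. The following theorem shows that, for stable terms, each further order of consistency lowers the guaranteed number by one.

**Theorem 3.3.** *Let all $f_i$ be $0$-stable and let $0\le r\le m-1$. Suppose that there is a pseudo-solution of order $r$ and value $\alpha$. Then there are points $e_i=(y_i,s_i)\in K_i$ with*
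$$\sum_i y_i=b,\qquad \sum_i s_i\le\alpha,$$
*such that $e_i\notin E_i$ for at most $m-1-r$ indices. In particular, $v\le\alpha$ if $r=m-1$.*

*Proof.* Fix $\varepsilon>0$ and choose $\delta>0$ with $8NR\sqrt m\,\delta\le\varepsilon$. Let $w$ and $G_{i,\omega}$ be given by Propositions 3.1 and 3.2.

*Step 1: staggering the responses.* Put $h:=\delta/N$. We say that the index $i$ *owns* the intervals
$$[n\delta+(i-1)h,\ n\delta+ih],\qquad n\in\mathbb Z .$$
Let $\kappa_i:\mathbb R\to\mathbb R$ increase linearly from $n\delta$ to $(n+1)\delta$ on the $n$-th of these intervals and be constant between consecutive ones. Applying $\kappa_i$ coordinatewise, we have $|\kappa_i(\eta)-\eta|\le\sqrt m\,\delta$.

For $\sigma\in\operatorname{supp}w$, define
$$e_i^\sigma(\eta)=\big(y_i^\sigma(\eta),s_i^\sigma(\eta)\big):=G_{i,\sigma_i}(\kappa_i(\eta)).$$
Proposition 3.2(b) and the Lipschitz bounds give $\rho_i(e_i^\sigma(\eta),\eta)\le\rho_i(\sigma_i,\eta)+\varepsilon/N$. By (3.1) and (3.3),

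$$\sum_i s_i^\sigma(\eta)-\Big\langle\eta,\sum_i y_i^\sigma(\eta)-b\Big\rangle\le\alpha+\varepsilon\quad\text{for all }\eta.\tag{3.4}$$

A cell $Q$ of the finer lattice $h\mathbb Z^m$ is a product of $m$ intervals. Let $d_i(Q)$ be the number of these owned by $i$, so that

$$\sum_i d_i(Q)=m.\tag{3.5}$$

The set $\kappa_i(Q)$ is a face of dimension $d_i(Q)$ of the lattice $\delta\mathbb Z^m$. Proposition 3.2 therefore gives two facts.

(A) If $d_i(Q)=0$, the restriction of $e_i^\sigma$ to $Q$ does not depend on $\sigma$.

(B) If $d_i(Q)\le1$ or $\sigma_i\ne *$, then $e_i^\sigma(Q)$ lies within $\varepsilon$ of $E_i$.

*Step 2: counting degrees.* Let $\Lambda\ge1$ be a multiple of $h$, let $C:=[-\Lambda,\Lambda]^m$, and put
$$\Phi_\sigma(\eta):=\sum_i y_i^\sigma(\eta)-b+\frac{\varepsilon}{\Lambda}\,\eta .$$
Since $s\ge\min f_i$ on $K_i$, inequality (3.4) gives
$$\langle\eta,\Phi_\sigma(\eta)\rangle\ge\sum_i\min f_i-\alpha-\varepsilon+\varepsilon\Lambda\quad\text{for }\eta\in\partial C .$$
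Choose $\Lambda$ so large that the right-hand side is positive. Then the linear homotopy from $\Phi_\sigma$ to the identity has no zero on $\partial C$. Hence the Brouwer degree [5, Chapter 1] satisfies $\deg(\Phi_\sigma,C,a)=1$ for all $a$ near $0$ and all $\sigma\in\operatorname{supp}w$.

The finitely many maps $\Phi_\sigma$ are Lipschitz on $C$, so they send the boundaries of the cells to a null set. Choose such a point $a$ outside this null set, with $|a|\le\varepsilon/(\sqrt m\,\Lambda)$. The degree is additive and $w$ has total mass $1$. Therefore

$$1=\sum_{Q\subset C}\ \sum_\sigma w(\sigma)\deg(\Phi_\sigma,Q,a).$$

Fix a cell $Q$ for which the inner sum is not zero, and let $I:=\{i:d_i(Q)\ge1\}$.

*Step 3: choosing $\sigma$.* We claim that some $\sigma\in\operatorname{supp}w$ has $\deg(\Phi_\sigma,Q,a)\ne0$ and satisfies the hypothesis of (B) for all but at most $m-1-r$ indices.

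If $|I|\ge r+1$, take any $\sigma$ with non-zero degree. By (3.5), at most $m-|I|\le m-1-r$ indices have $d_i(Q)\ge2$.

If $|I|\le r$, group the terms of the inner sum according to the restriction of $\sigma$ to $I$. By (A), the degree is constant in each group. The marginal of $w$ on $I$ is $\mu_I$, so every group whose restriction contains $*$ has total weight zero. Hence some $\sigma$ with non-zero degree has no $*$ in $I$. For this $\sigma$, (B) applies to every index. The claim follows.

*Step 4: passing to the limit.* For the chosen $\sigma$ there is $\eta\in Q$ with $\Phi_\sigma(\eta)=a$. Then
$$\Big|\sum_i y_i^\sigma(\eta)-b\Big|=\Big|a-\frac\varepsilon\Lambda\eta\Big|\le(1+\sqrt m)\,\varepsilon,$$
and, by (3.4),
$$\sum_i s_i^\sigma(\eta)\le\alpha+\varepsilon+\langle\eta,a\rangle-\frac\varepsilon\Lambda|\eta|^2\le\alpha+2\varepsilon .$$
All but at most $m-1-r$ of the points $e_i^\sigma(\eta)$ lie within $\varepsilon$ of $E_i$.

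These points remain bounded as $\varepsilon\to0$, because their last coordinates are bounded below and have a sum bounded above. Take a sequence $\varepsilon\to0$ along which they converge and the set of exceptional indices is constant. Since $E_i$ and $K_i$ are closed, the limits have the required properties. ■

## 4. Optimization Properties

**Theorem 4.1.** *If all $f_i$ are $0$-stable, then (1.2) holds.*

*Proof.* If $x$ is feasible, then $L_{m-1}(x,\cdot)\le\sum_i f_i(x_i)$ by (3.2). So $\sup_\eta L_{m-1}(x,\eta)\le v$ at an optimal $x$, if one exists.

Conversely, let $x\in\prod_iD_i$ be arbitrary, and suppose that $\alpha:=\sup_\eta L_{m-1}(x,\eta)$ is finite. Let $\mu_I$ be the unit mass at the tuple of one-point pieces $\{(A_ix_i,f_i(x_i))\}$, $i\in I$. This is a pseudo-solution of order $m-1$ and value $\alpha$. Theorem 3.3 gives $v\le\alpha$. ■

The formula in turn forces stability.

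**Theorem 4.2.** *For $f:D\subset X\to\mathbb R$ and $\gamma\ge0$, the following are equivalent.*

(a) *$f$ is $\gamma$-stable.*

(b) *Formula (1.2) holds for every problem (1.1), with any $m$, in which one term is $f^\gamma+\xi$ for some $\xi\in X^*$ and the others are $0$-stable.*

(c) *Formula (1.2) holds for all these problems in which the other terms are zero functions on circles.*

*Proof.* By Proposition 2.1, we may replace $f$ by $f^\gamma$ and assume $\gamma=0$. Then (a)⇒(b) follows from Theorem 4.1, and (b)⇒(c) is clear.

Suppose that (a) fails. Then some $g=f+\xi$ has a strict local minimizer $x^*$ and a point $x'$ with $g(x')<g(x^*)$. Choose $\varepsilon>0$ such that $g(x)>g(x^*)$ for all $x\in D$ with $0<\|x-x^*\|<\varepsilon$.

The set $D':=\{x\in D:\|x-x^*\|\ge\varepsilon\}$ is compact, so finitely many functionals suffice to distinguish each of its points from $x^*$. Thus there are $m\ge2$ and a continuous linear map $A:X\to\mathbb R^m$ with $Ax\ne Ax^*$ on $D'$. Let $u_1,\dots,u_m$ be the standard basis. Since $x'\in D'$, a change of coordinates gives $A(x'-x^*)=u_m$. Choose $t\in\,]0,1]$ such that
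$$|A(x-x^*)|\ge2mt\quad\text{for all }x\in D'.$$

For $i=1,\dots,m-1$, let $Z_i$ be the circle in $\operatorname{span}\{u_i,u_m\}$ with center $tu_m$ and radius $t$. Consider the problem with $m$ terms
$$v=\min\Big\{g(x):\ x\in D,\ z_i\in Z_i,\ Ax+\sum_{i<m}z_i=Ax^*+tu_m\Big\}.$$

A feasible $x$ satisfies $|A(x-x^*)|\le(2m-1)t$, so $x\notin D'$. Also $x\ne x^*$. Otherwise $\sum_i z_i=tu_m$, whose first $m-1$ coordinates force $z_i\in\{0,2tu_m\}$ for all $i$, and this is incompatible with the last coordinate. Since $v$ is attained or infinite, we get $v>g(x^*)$.

Now consider the point $(x^*,0,\dots,0)$. Every set of at most $m-1$ indices omits a term. If it omits a circle, replace the point $0$ of that circle by its center. If it omits $g$, replace $(Ax^*,g(x^*))$ by
$$(1-t)\big(Ax^*,g(x^*)\big)+t\big(Ax',g(x')\big).$$
In both cases we obtain points of the sets $K_i$ that satisfy the constraint and have total cost at most $g(x^*)$. By (3.2),
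$$\sup_\eta L_{m-1}\big((x^*,0,\dots,0),\eta\big)\le g(x^*)<v .$$
So (c) fails. ■

For the original functions, a positive $\gamma$ leads to an error in the constraint. This error depends neither on $N$ nor on the size of the domains.

**Proposition 4.3.** *Let all $f_i$ be $\gamma$-stable, let $x\in\prod_iD_i$, and suppose that $\alpha:=\sup_\eta L_{m-1}(x,\eta)$ is finite. Then there is $\bar x\in\prod_iD_i$ such that, for any norm on $\mathbb R^m$,*
$$\sum_i f_i(\bar x_i)\le\alpha\quad\text{and}\quad\Big\|\sum_iA_i\bar x_i-b\Big\|\le m\gamma\max_i\|A_i\| .$$

*Proof.* Replacing $f_i$ by $f_i^\gamma$ preserves $\varphi_i$ and does not increase the regret of $x_i$. By Theorem 4.1, the problem with the terms $f_i^\gamma$ has a feasible point of cost at most $\alpha$.

Fix a minimizing chord in (2.1) for each of its components. Minimizing the cost over the chord parameters $\lambda\in[0,1]^N$ is a linear program with $m$ equations. It has an optimal vertex, at which at most $m$ parameters lie in $]0,1[$. Move each of these to an end of its chord with the smaller value of $f_i$. ■

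Theorem 3.3 also yields exact certificates for lower bounds. For $x_I\in\prod_{i\in I}D_i$, let
$$q_I(x_I):=\sup_\eta\Big(q(\eta)+\sum_{i\in I}\rho_i(x_i,\eta)\Big)$$
be the dual bound with $x_I$ held fixed.

**Proposition 4.4.** *Let all $f_i$ be $0$-stable and let $\alpha\in\mathbb R$. Then $v>\alpha$ if and only if there are maps $g_I:\prod_{i\in I}D_i\to\mathbb R$, $|I|\le m-1$, such that $g_I$ vanishes wherever $q_I\le\alpha$ and*
$$\sum_{|I|\le m-1}g_I(x_I)=1\quad\text{for all }x\in\prod_iD_i .$$

*Proof.* At a feasible point of cost at most $\alpha$, every $g_I$ would vanish by (3.2). This proves sufficiency.

Now let $v>\alpha$. For a finitely supported real measure $w$ on $\prod_iD_i$, let $Tw$ list the masses that its marginals give to the tuples $x_I$ with $|I|\le m-1$ and $q_I(x_I)>\alpha$. If $Tw=0$, then $w$ has total mass zero. Otherwise its normalized marginals would give a pseudo-solution of order $m-1$ and value $\alpha$, contrary to Theorem 3.3.

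The total mass is therefore a linear functional of $Tw$. Extend this functional to all finitely supported lists, let $g_I(x_I)$ be its coefficients, and put $g_I=0$ elsewhere. Applying it to the unit mass at $x$ gives the identity. ■

For identical terms, pseudo-solutions can be built one order at a time.

**Proposition 4.5.** *Let $f$ be $0$-stable, let $A:X\to\mathbb R^m$ be linear and continuous, and let $N\ge m$. Then (1.1) with $f_i=f$ and $A_i=A$ satisfies $v=\sup q$ for every $b$. In particular, the $m$-fold infimal convolution of a $0$-stable function on $D\subset\mathbb R^m$ is convex.*

*Proof.* We have $v\ge\alpha:=\sup q$, so we may assume that $\alpha$ is finite. Omit the indices of $E_i$, $K_i$ and $\rho_i$.

Let $r\le m-1$, and suppose that there are $e_1,\dots,e_r\in E$ with
$$q+\sum_{j=1}^r\rho(e_j,\cdot)\le\alpha .\tag{4.1}$$
This is true for $r=0$. For $|I|\le r$, let $\mu_I$ be the distribution of $(\{e_{\tau(i)}\})_{i\in I}$, where $\tau:I\to\{1,\dots,r\}$ is a uniformly random injection. These measures form a pseudo-solution of order $r$ and value $\alpha$.

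Theorem 3.3 gives $N$ points of $K$, of which at least $N-(m-1-r)\ge r+1$ lie in $E$. By (3.2), any $r+1$ of the latter satisfy (4.1) with $r+1$ in place of $r$. By induction we reach order $m-1$, and so $v\le\alpha$.

Finally, $\sup q$ is a convex function of $b$. Taking $A$ to be the identity gives the last assertion. ■

For the zero function on the edges of a polytope, this is the edge case of Dobbins's theorem [7].

Formula (1.2) still contains a nonconvex minimization. When finitely many pieces suffice, Theorem 3.3 replaces it by linear algebra.

**Proposition 4.6.** *Fix $m$. Suppose that*
$$D_i=\bigcup_{j=1}^kP_{ij},\qquad f_i(x)=\min\{\ell_{ij}(x):x\in P_{ij}\},$$
*where the polytopes $P_{ij}$ are given by their vertices, the $\ell_{ij}$ are affine, and all data of (1.1) are rational. If all $f_i$ are $0$-stable, then $v$ and, when $v<\infty$, an optimal solution can be computed in polynomial time.*

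*Proof.* The sets $B_{ij}:=\{(A_ix,\ell_{ij}(x)):x\in P_{ij}\}$ are pieces. There are $O((Nk)^{m-1})$ tuples $(B_{ij_i})_{i\in I}$ with $|I|\le m-1$. Call
$$\sup_\eta\Big(q(\eta)+\sum_{i\in I}\rho_i(B_{ij_i},\eta)\Big)$$
the *bound* of such a tuple. By linear programming duality, it is the minimum of $\sum_i s_i$ subject to $\sum_i y_i=b$, where $(y_i,s_i)\in B_{ij_i}$ for $i\in I$ and $(y_i,s_i)\in\operatorname{conv}\bigcup_jB_{ij}$ otherwise. Hence all bounds can be computed in polynomial time.

For each finite bound $\alpha$, impose conditions (i) and (ii) of Definition 3.1 on the masses of these tuples, and require mass zero for every tuple whose bound exceeds $\alpha$. This is a system of linear equations of polynomial size. If it is solvable, then $v\le\alpha$ by Theorem 3.3.

Conversely, if $v<\infty$, choose an optimal $x$ and pieces $B_{ij_i}$ containing $(A_ix_i,f_i(x_i))$. By (3.2), all tuples formed from these pieces have bounds at most $v$. The unit masses at these tuples solve the system for the largest of those bounds. Thus $v$ is the least bound for which the system is solvable, and $v=\infty$ if there is none.

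To find a solution, replace $f_1$ by the restriction of $\ell_{1j}$ to $P_{1j}$, choosing $j$ so that $v$ is unchanged. The new term is convex, hence $0$-stable, so each $j$ can be tested as above. Repeat this for the other terms, and solve the remaining linear program. ■

## 5. Concluding Remarks

The order $m-1$ in (1.2) is optimal for every $m\ge2$, even for smooth functions on convex domains. Take $N=m-1$, $f_i(z)=1-|z|^2$ on the unit disc, $A_iz=z_1u_i+z_2u_m$, and $b=(m-2)u_m$. At a feasible point of cost zero, every component would equal $(0,\pm1)$, which parity forbids. So $v>0$. On the other hand, let all $x_i=(0,1)$. Replacing any one of them by the average of $(0,1)$ and $(0,-1)$ meets the constraint at convexified cost zero. By (3.2), $L_{m-2}(x,\cdot)\le0$.

Without stability, no order independent of $N$ suffices. Let $m=1$, $f_i(x)=x(1-x)$ on $[0,1]$, $A_i=1$, and $b=N/2$ with $N$ odd. Then $v=1/4$, but $L_r(0,\cdot)\le0$ for all $r<N/2$.

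In Proposition 4.6, stability is assumed and is not tested. If either stability or the bound on $m$ is dropped, the problem contains the NP-hard subset sum problem with data $a_i,\beta$. Without stability, take $m=1$, $b=\beta$, and the zero functions on $\{0,a_i\}$. With stability and $m=N+1$, take $b=\beta u_m$ and the zero functions on the boundaries of the rhombi with vertices $0$, $a_iu_m$ and $\frac12a_iu_m\pm u_i$.

Finally, the word "strict" in $(S_\gamma)$ cannot be omitted from Theorem 4.2. The zero function on the boundary of a square of side greater than $2\gamma$ is $\gamma$-stable. Yet the midpoint of the upper side is a non-global $\gamma$-minimizer of the height function. Thus, outside the real line, absolute stability with respect to $(M_\gamma)$ is sufficient for the conditions of Theorem 4.2 but is not necessary.
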